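# Geometric Duality and Small Linear Programs for Four Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a problem with at most four objectives whose outcomes are integer vectors with $L$ bits per entry, and whose weighted sum problems are solved by a Boolean circuit with $S\ge L$ gates. We show that its convexified upper image is exactly the upper image of a multiple objective linear program of size quasi-polynomial in $S$. With five objectives, exponential size can be necessary. The proof rests on a property of geometric duality in dimension four: primal and dual vertices can be given lists of length $L^{O(\log L)}$ such that, of two incident vertices, one is on the list of the other. Consequently, a 4-polytope with $L$-bit integer vertices has at most $L^{O(\log L)}$ times as many faces as it has vertices and facets.

## 1 Introduction

Heyde and Löhne [12] attached two polyhedra to a multiple objective linear program, the upper image $\mathcal P$ and its dual $\mathcal D$, and proved that their facial structures are opposite. Both polyhedra are determined by the optimal values of weighted sums. They are therefore also defined for combinatorial and integer problems. We ask whether such problems produce anything new. If weighted sums can be minimized efficiently, do $\mathcal P$ and $\mathcal D$ already arise from a *small linear* program?

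Upper images are projections of polyhedra [17], so this is a question about extended formulations [21]. When the number $q$ of objectives is unrestricted, the answer is negative by Rothvoss's theorem on matchings [19]. Efficient optimization does give a small representation as a Minkowski difference of two polytopes [22].

In fixed dimension, regular polygons have formulations of logarithmic size [3]. Polygons with $V$ vertices have formulations of size $O(V^{2/3})$ [20], and certain random polytopes have formulations of size $O(\sqrt V)$ [15]. But $V$ can be exponential for an easy problem, even if $q=2$ (see [14] on such projections). Some computational hypothesis is needed, since there are lattice polygons with small coordinates that require size $\Omega(\sqrt{V/\log V})$ [8].

We show that the answer changes between four and five objectives. For $q\le4$ and integer outcomes, a linear program of quasi-polynomial size always exists. For $q=5$ we give a polynomially solvable problem that requires exponential size.

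The main step concerns the incidences between the vertices of $\mathcal P$ and those of $\mathcal D$. For $q=3$ they form a planar graph. For $q=4$ their number is the subject of the fatness problem for 4-polytopes [2, 6]. With $V$ vertices and facets in total, Edelsbrunner and Sharir [5] give the b$O(V^{4/3})$. We obtain $V\cdot L^{O(\log L)}$, which is $V^{1+o(1)}$ if the coordinates are polynomial in $V$. More precisely, one member of each incident pair can compute a short list containing the other, and a version of this holds for approximate incidences. The reason is that, once one primal and one dual coordinate are fixed, the coupling function has rank one on differences.

Several auxiliary ideas are borrowed. The passage from protocols to linear programs is due to Yannakakis [21], and our halving argument is modelled on his protocol for cliques and stable sets. Our local coordinate systems are discretized Macbeath regions, as in [1]. Hrubeš [13] bounded the nonnegative rank of a perturbed Hamming distance by circuit size. Lemma 8 is a version with a constant margin, obtained from multilinear fingerprints as in [18].

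## 2 Preliminaries

A multiple objective linear program has the form

$$\text{(P)}\qquad \min\ Mx\quad\text{subject to}\quad Ax\ge b,\qquad A\in\mathbb R^{m\times n},\ M\in\mathbb R^{q\times n}.$$

Its *size* is $m+n$ and its *upper image* is $\{Mx\mid Ax\ge b\}+\mathbb R^q_+$.

Let $L\ge2$, and let $\mathcal Y\subseteq\{0,\dots,2^L\}^q$ be a nonempty set of outcomes. With $c(v):=(v_1,\dots,v_{q-1},1-\sum_{i<q}v_i)^T$ and the coupling function $\varphi(y,v):=c(v)^Ty-v_q$, put

$$\mathcal P:=\operatorname{conv}\mathcal Y+\mathbb R^q_+,\qquad \mathcal D:=\{v\in\mathbb R^q\mid \varphi(\cdot,v)\ge0\text{ on }\mathcal P\}.$$

The vertices of $\mathcal D$ correspond bijectively to the facets of $\mathcal P$ [12]. The *homogenization* $\mathcal K\subseteq\mathbb R^{q+1}$ of $\mathcal P$ is the closed cone generated by $\mathcal P\times\{1\}$. Its dual cone $\mathcal K^*$ is generated by $(0,1)$ and the vectors $(c(v),-v_q)$ with $v\in\mathcal D$. Thus $\varphi$ becomes the scalar product.

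A circuit *solves the weighted sum problem* if, for every $c\in\{0,\dots,2^{200L}\}^q$, it returns a minimizer of $c^Ty$ over $\mathcal Y$. For $q\le4$ the bound on $c$ is no restriction. By Frank and Tardos [9], any rational weight vector can be replaced in polynomial time by an integer vector within this bound that has the same signs on $\{-2^L,\dots,2^L\}^q$.

We use three further facts. Linear optimization and separation are polynomially equivalent for rational polyhedra [10]. In fixed dimension, either routine yields an ellipsoid approximating a symmetric polytope within a constant factor [10]. Integer programming in fixed dimension takes polynomial time [16].

The *nonnegative rank* of a function $f(x,\xi)$ is the least $r$ such that $f=\sum_{i\le r}f_i(x)g_i(\xi)$ with all $f_i,g_i\ge0$. Following [21], we relate it to (P).

If (P) has upper image $\mathcal P$, choose for each $y\in\mathcal Y$ a feasible $x$ with $Mx\le y$. For each inequality $c^Ty\ge\gamma$ valid on $\mathcal P$, choose $u\ge0$ with $A^Tu=M^Tc$ and $b^Tu\ge\gamma$. Then

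$$c^Ty-\gamma=c^T(y-Mx)+u^T(Ax-b)+(b^Tu-\gamma)\tag{1}$$

has nonnegative rank at most $q+m+1$.

Conversely, suppose that $\langle\xi,x\rangle=\sum_{i\le r}f_i(x)g_i(\xi)$ on generating sets of $\mathcal K$ and $\mathcal K^*$. Then $\mathcal K$ is the projection of $\{(u,w)\in\operatorname{span}\{(x,f(x))\}\mid w\ge0\}$, because $\langle\xi,u\rangle=\sum_i g_i(\xi)w_i\ge0$ on this set. Fixing $u_{q+1}=1$ gives a problem (P) of size $O(r+q)$ with upper image $\mathcal P$.

Throughout, $\|\cdot\|$ is the maximum norm, and constants in $O(\cdot)$ are absolute.

## 3 Main result

**Theorem 1.** *Let $q\le4$ and $\emptyset\ne\mathcal Y\subseteq\{0,\dots,2^L\}^q$. Suppose that a circuit with $S\ge L$ gates solves the weighted sum problem for $\mathcal Y$. Then $\operatorname{conv}\mathcal Y+\mathbb R^q_+$ is the upper image of a problem (P) of size at most*

$$2^{O(\log^2S+\log^4L)}.$$

The underlying geometric fact needs no computational assumption.

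**Theorem 2.** *Let $\mathcal K\subseteq\mathbb R^5$ be a pointed cone with nonempty interior, generated by integer vectors of norm at most $2^L$. Each extreme ray of $\mathcal K$ or $\mathcal K^*$ can be given a list of at most $L^{O(\log L)}$ extreme rays of the other cone, such that of any orthogonal pair of extreme rays of $\mathcal K$ and $\mathcal K^*$, one is on the list of the other.*

Both theorems are proved in Section 5. We first draw two conclusions.

**Corollary 1.** *For $q=4$, the polyhedron $\mathcal P$ has at most $L^{O(\log L)}(|\operatorname{vert}\mathcal P|+|\operatorname{vert}\mathcal D|)$ faces. A 4-polytope with $f_0$ vertices, all in $\{0,\dots,2^L\}^4$, and $f_3$ facets has at most $L^{O(\log L)}(f_0+f_3)$ faces.*

*Proof.* In both cases a bounded cross-section of the homogenization is a 4-polytope. For $\mathcal P$ it has four additional vertices and one additional facet. Theorem 2 bounds its number of vertex-facet incidences. Every proper face lies in a facet, and by Euler's formula the number of faces of a facet is linear in its number of vertices. $\square$

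**Corollary 2.** *Let $Q$ be a polytope with vertices in $\{0,\dots,2^L\}^4$. Suppose that a circuit with $S\ge L$ gates finds an optimal vertex for every integer objective of norm at most $2^{200L}$. Then $Q$ is a projection of a polyhedron with $2^{O(\log^2S+\log^4L)}$ facets.*

*Proof.* The polytope $Q$ is the intersection of the sixteen sets $Q+\mathcal O$, where $\mathcal O$ is an orthant. After a reflection, Theorem 1 applies to each of them. $\square$

**Remark.** Theorem 1 is an existence statement, and no efficient construction is claimed. We do not decide whether polynomial size is possible, nor whether the factor in Corollary 1 can be replaced by a constant.

## 4 Examples

**Example 1.** Consider perfect matchings with four nonnegative integer cost vectors, encoded in binary. Weighted sums can be minimized in polynomial time. So the convexified upper image is that of a problem (P) of quasi-polynomial size, although the matching polytope itself requires exponential size [19].

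**Example 2.** Theorem 1 fails for $q=5$. For even $L$, let $H:=2^{L/2}$ and

$$\mathcal Y:=\{(x_1^2,\ x_1x_2,\ x_2^2,\ H-x_1,\ H-x_2)\mid x\in\{0,\dots,H\}^2\}.$$

Its weighted sum problems are integer quadratic programs in the plane, which are polynomially solvable [4]. We show that, for large $L$, every problem (P) with upper image $\mathcal P$ has size at least $2^{L/6}$. Related obstructions from points and lines appear in [7, 11].

For $x\in[0,1]^2$ and $(\mu,c)\in[0,1]\times[0,3]$, round all four numbers to multiples of $1/H$, and let $f$ be the resulting value of $(\mu x_1+x_2-c)^2$. Expanding the square shows that $H^2f$ is the slack of an outcome in an inequality valid on $\mathcal P$. By (1),

$$f=\sum_{i\le r}a_i(x)\,b_i(\mu,c),\qquad r\le m+6,$$

with nonnegative step functions. Normalize $\max a_i=1$, so that $b_i\le9$.

Put $\varepsilon:=16/H^2$ and consider the sets $\{a_i\ge2^{-j}\}\times\{b_i>2^j\varepsilon\}$ for integers $j\ge0$. Only $O(r\log H)$ of them are nonempty, and they cover all pairs with $f>2r\varepsilon$. Rounding changes $\mu x_1+x_2-c$ by at most $4/H$. Hence these sets contain no pair with $c=\mu x_1+x_2$, and they cover all pairs with $c=\mu x_1+x_2+\theta$, where $\theta:=12\sqrt r/H$. We may assume $\theta\le1$.

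For one such set, with indicator functions $a$ and $b$, let

$$I(\theta):=\int a(x_1,x_2)\,b(\mu,\mu x_1+x_2+\theta)\,dx_1\,dx_2\,d\mu .$$

Take Fourier transforms in the second variables. At frequency $\omega$, the kernel $e^{2\pi i\omega\mu x_1}$ has $L^2$ operator norm $|\omega|^{-1/2}$, and $|e^{2\pi i\omega\theta}-1|\le4|\omega\theta|^{1/2}$. Therefore

$$I(\theta)=I(\theta)-I(0)\le4\sqrt\theta\,\|a\|_2\|b\|_2=O(\sqrt\theta).$$

Summing over the cover gives $1=O(r\sqrt\theta\log H)$. So $r=\Omega(H^{2/5}/\log H)$, as required.

**Example 3.** Corollary 1 also fails in dimension five. The convex hull of the points $(i,i^2,0,0,0)$ and $(0,0,i,i^2,1)$, $1\le i\le V$, is a join of two polygons. It has $2V$ vertices, $2V$ facets and more than $V^2$ edges, while $L=O(\log V)$.

## 5 Proof of the main result

Adding zero objectives, we may assume $q=4$. Let $\mathcal K$ be as in Theorem 2. Then $\mathcal K^*$ is also generated by integer vectors with $O(L)$ bits. From now on $x$ denotes a vector of $\mathcal K$ known to Alice, and $\xi$ a vector of $\mathcal K^*$ known to Bob.

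In the setting of Theorem 1, $\mathcal K$ is the homogenization of $\mathcal P$. There, *computable* means computable by a circuit with $S^{O(1)}L^{O(\log L)}$ gates, on rational data with $L^{O(1)}$ bits. Polytopes are given by separation routines. For Theorem 2, all statements about computability can be ignored.

Let $\eta=2^{-N}$ with $N_0\le N=O(L)$, where $N_0$ is a sufficiently large constant. A set is *thin* at scale $\eta$ if its points have norm $O(1)$ and lie within distance $O(\eta)$ of one two-dimensional linear subspace.

**Lemma 1.** *Let $X,X^*\subseteq\mathbb R^5$ be polytopes of norm $O(1)$ with $|\langle\lambda,y\rangle|=O(\eta^2)$ for all $y\in X$ and $\lambda\in X^*$. Then one of them is thin, and a thin one can be identified computably.*

*Proof.* Take an inscribed ellipsoid approximating $\operatorname{conv}(X\cup-X)$. Let $a$ be its third largest semiaxis, or zero if there is none. Then $X$ is within $O(a)$ of a plane through $0$, and its symmetric hull contains a three-dimensional ball of radius $a$. Define $a^*$ likewise. Two three-dimensional subspaces of $\mathbb R^5$ share a line, so $aa^*=O(\eta^2)$. $\square$

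The next lemma is the central step.

**Lemma 2.** *For unit vectors $\xi\in\mathcal K^*$ and $x\in\mathcal K$ there are computable lists $\mathcal L(\xi)$ and $\mathcal L^*(x)$ with the following properties. Each consists of $N^{O(\log N)}$ polytopes that have norm $O(1)$ and contain $0$; they lie in $\mathcal K$ and $\mathcal K^*$, respectively. If $\langle\xi,x\rangle\le\eta^{40}$, then $x$ lies in a thin member of $\mathcal L(\xi)$, or $\xi$ lies in a thin member of $\mathcal L^*(x)$.*

*Proof.* We let each player construct a polytope from his or her own vector and $O(\log^2N)$ bits of *advice*, which may depend on both vectors. The lists contain the results for all advice strings on which the construction is defined, each replaced by its convex hull with $0$. In particular, we may enlarge $x$ and $\xi$ by bounded factors. We are done as soon as one player has a thin polytope containing the other's vector.

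(a) *Coordinates.* Since $\langle\xi,x\rangle$ is small, there are distinct indices $i,j$ with $|x_i|,|\xi_j|\ge1/5$. After a signed permutation of coordinates and scaling, we have $x_1=\xi_5=1$ and both norms are at most $5$. With $\theta:=25\eta^{40}$, Bob and Alice know, respectively,

$$X_0:=\{y\in\mathcal K\mid y_1=1,\ \|y\|\le5,\ \langle\xi,y\rangle\le\theta\}\ni x,$$

$$X_0^*:=\{\lambda\in\mathcal K^*\mid \lambda_5=1,\ \|\lambda\|\le5,\ \langle\lambda,x\rangle\le\theta\}\ni\xi .$$

Call $i\in\{2,3,4\}$ *free* for $x$ if $x_i$ has distance more than $\eta$ from both ends of the range of $y_i$ on $X_0$. If two indices are not free, Bob intersects $X_0$ with the two corresponding slabs. The result is thin, because $\xi$ determines $y_5$ from the other coordinates up to $\theta$. The same applies to Alice.

So we may assume that both have two free indices. After renumbering, $2$ is free for $x$ and $4$ is free for $\xi$. Write

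$$y=(1,s,m,*,*),\qquad\lambda=(*,*,\mu,t,1).$$

Let $s_0,m_0,\mu_0,t_0$ be these coordinates for $x$ and $\xi$, and put $\sigma:=s-s_0$ and $\tau:=t-t_0$. The basic identity is

$$\langle\lambda-\lambda',y-y'\rangle=(\mu-\mu')(m-m')\qquad\text{if }s=s'\text{ and }t=t'.\tag{2}$$

Reversing the coordinates exchanges the players. Every definition and estimate below thus has a counterpart, marked by a star.

(b) *Two planar sets.* Let $d>\eta$ be the distance from $s_0$ to the nearer end of its range. Choose an interval $I$ with $s_0$ in its middle half, whose length is a power of two in $(d/4,d/2]$, and whose endpoints are at multiples of $|I|/4$ from that end. This costs $O(\log N)$ bits. The concentric interval $3I$ lies in the range. Put $X:=\{y\in X_0\mid s\in3I\}$.

Let $\bar X$ be the projection of $X$ to the $(s,m)$-plane, and let $W$ be the length of its longest vertical chord. By concavity, its vertical chords over $I$ have length at least $W/3$.

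For $y\in X$, a convex combination with a point over the opposite end of $3I$ gives $\tilde y\in X$ with $\tilde s=s_0$ and $3\tilde y-y\in\mathcal K$. Define $\tilde\lambda$ likewise. By (2),

$$0\le\langle\lambda,y\rangle\le9\langle\tilde\lambda,\tilde y\rangle=9(\tilde\mu-\mu_0)(\tilde m-m_0)+O(\theta).\tag{3}$$

If $WW^*\le\eta^2$, we are done by Lemma 1. Otherwise $W,W^*\ge\eta^2/10$.

There are points over $s_0$ and $t_0$ with $|m-m_0|\ge W/6$ and $|\mu-\mu_0|\ge W^*/6$. By (3) the two differences have the same sign. Changing the sign of the third coordinate if necessary, we assume that both are positive. Let $\rho$ be the convex function describing the lower boundary of $\bar X$. Applying (3) again gives

$$0\le m_0-\rho(s_0)=O(\eta^{38}).$$

Put $h:=\eta^5$ and

$$p_0:=\frac{\rho(s_0+h)-\rho(s_0-h)}{2h},\qquad p:=\frac{\rho(s_0+h)+\rho(s_0-h)-2\rho(s_0)}{2h}\ge0,$$

$$\psi(y):=m-\rho(s_0)-p_0\sigma,\qquad\bar\psi(y):=\psi(y)+p|\sigma|.$$

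Write $\psi(s)$ for the value of $\psi$ at $(s,\rho(s))$. The chord of $\rho$ over $3I$ lies in $\bar X$, so the slopes of $\rho$ on $I$ differ from its slope by at most $W/|I|$. Hence $\psi(s)\le2W$ on $I$. Moreover, $p$ and the Lipschitz constant of $\psi$ on $I$ are $O(1/\eta)$, and $\bar\psi=O(1)$ on $X$. In particular, $ph=O(\eta^4)$. Convexity gives

$$\psi(s)\ge p|\sigma|\ \text{ if }|\sigma|\ge h,\qquad|\psi(s)|\le p|\sigma|\ \text{ if }|\sigma|\le h.\tag{4}$$

(c) *The pairing is nearly a product.* For $y\in X$ and $\lambda\in X^*$ we claim that, up to errors $O(\eta^{30})$,

$$\bar\psi\bar\psi^*-2p|\sigma|\bar\psi^*-2p^*|\tau|\bar\psi\ \le\ \langle\lambda,y\rangle\ \le\ \bar\psi\bar\psi^*.\tag{5}$$

Choose $y^\pm\in X$ over $(s_0\pm h,\rho(s_0\pm h))$. Let $u,u'$ be the two vectors $(|\sigma|/h)(y^\pm-x)$, where $u$ has $s$-coordinate $-\sigma$. The vectors $Y:=y-x+u$ and $u+u'$ vanish in the first two coordinates. Their third coordinates are $\bar\psi(y)$ and $2p|\sigma|$, up to $O(\eta^{33})$. Define $v,v'$ and $\Lambda:=\lambda-\xi+v$ likewise.

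Each of $y-x,u,u'$ has scalar product at least $-O(\theta/h^2)=-O(\eta^{30})$ with each of $\lambda-\xi,v,v'$. Up to such errors, (2) therefore gives

$$\langle\Lambda,Y\rangle=\bar\psi\bar\psi^*,\qquad0\le\langle\Lambda,u\rangle\le2p|\sigma|\bar\psi^*,\qquad0\le\langle v,y-x\rangle\le\langle v+v',Y\rangle=2p^*|\tau|\bar\psi .$$

Since $\langle\lambda,y\rangle=\langle\Lambda,Y\rangle-\langle\Lambda,u\rangle-\langle v,y-x\rangle+O(\theta)$, this proves (5).

Applying (5) to $\tilde\lambda$ gives

$$0\le\langle\lambda,y\rangle\le3W^*\bar\psi(y)+O(\eta^{30})\qquad(y\in X,\ \lambda\in X^*).\tag{6}$$

This has two consequences. First, by (4), (6) and Lemma 1, *it suffices for Bob to find a polytope $\Gamma$ with $x\in\Gamma\subseteq X$ on which $\psi=O(\eta^2)$*. Indeed, $\Gamma$ or $X^*$ is then thin.

Second, Alice can estimate $p_0$. A longest vertical chord of her planar set gives a difference $(*,a,W^*,0,0)$ of two points of $X^*$. Its scalar product with $y^+-y^-$ is $2h(a+W^*p_0)$. As $\bar\psi(y^\pm)=2ph$, it follows from (6) that her number $\tilde p:=-a/W^*$ satisfies

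$$|\tilde p-p_0|\le6p+O(\eta^{23}).\tag{7}$$

(d) *Tests.* Put $M:=2^{13}$ and $r_0:=1+1/(20M^2)$. Call $y\in X$ *regular* if

$$|\sigma|\ge h,\qquad\psi(y)\ge\max\{\eta^3,10p|\sigma|\},\qquad(s_0,m_0)+r_0(\sigma,m-m_0)\in\bar X .$$

For regular $y$ and $\lambda$, (5) yields $\langle\lambda,y\rangle\ge\psi(y)\psi^*(\lambda)/2$.

We give each regular $y$ a *type* $c=(\hat\sigma,\nu,j)$. Here $\hat\sigma=r\sigma$, where $r\in[1,r_0]$ is chosen so that $\hat\sigma$ has $O(1)$ significant binary digits. The number $\nu$ is the power of two in $(\psi(y)/16,\psi(y)/8]$. The integer $j$ satisfies

$$r(m-m_0)-\tilde p\hat\sigma\in[j\nu,(j+1)\nu].$$

By (7), $j=O(1)$. So all types lie in a fixed set of size $O(N^2)$.

Given $c$, Alice can form the polytope $T_c$ of all vectors $(1,s_0+\hat\sigma,m',*,*)\in\mathcal K$ of norm at most $5$ with $m'-m_0-\tilde p\hat\sigma\in[j\nu,(j+1)\nu]$. She can thus evaluate

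$$g_c^*(\lambda):=\nu^{-1}\min_{y'\in T_c}\langle\lambda,y'\rangle .$$

In the same way, the type $d$ of a regular $\lambda$ gives Bob a function $g_d$.

By regularity, $T_c$ contains a point of $X$ over $(s_0,m_0)+r(\sigma,m-m_0)$, and $\bar\psi\le48\nu$ at this point. So (5) shows that, for all types that occur,

$$g_c^*\le48\bar\psi^*+\eta^{20}\ \text{ on }X^*,\qquad g_d\le48\bar\psi+\eta^{20}\ \text{ on }X.\tag{8}$$

We claim that regular points $y$ and $\lambda$ of types $c$ and $d$ satisfy

$$g_d(y)\ge\psi(y)\qquad\text{or}\qquad g_c^*(\lambda)\ge\psi^*(\lambda).\tag{9}$$

Take a minimizer $y''$ defining $g_c^*(\lambda)$, and put $y':=x+(y''-x)/r\in\mathcal K$. Then $s'=s$, $|m'-m|\le\psi(y)/8$, and

$$\langle\lambda,y'\rangle\le g_c^*(\lambda)\psi(y)/8+\theta .$$

Construct $\lambda'$ likewise. By (2),

$$\langle\lambda',y\rangle+\langle\lambda,y'\rangle=\langle\lambda,y\rangle+\langle\lambda',y'\rangle-(\mu'-\mu)(m'-m)\ge\Big(\frac12-\frac1{64}\Big)\psi(y)\psi^*(\lambda).$$

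If (9) failed, the left side would be at most $\psi(y)\psi^*(\lambda)/4+2\theta$, a contradiction.

(e) *A few tests suffice.* Say that $d$ *covers* $c$ if $g_d(y)\ge\psi(y)$ for all regular $y$ of type $c$, and symmetrically. By (9), in every pair $(c,d)$ of occurring types one covers the other.

As long as types remain on both sides, some type therefore covers at least half of those remaining on the other side. Select it and delete the types it covers. After $O(\log N)$ steps one side is exhausted. By symmetry, suppose that the selected types $d$ cover all types $c$.

These types are given to Bob, at a cost of $O(\log^2N)$ bits. Let $g$ be the maximum of their functions $g_d$, or zero if there are none. Then

$$g\le48\bar\psi+\eta^{20}\ \text{ on }X,\qquad g\ge\psi\ \text{ at all regular points}.\tag{10}$$

(f) *The search.* Bob maintains an interval $\Sigma$ and a number $Z$ such that $s_0\in\Sigma\subseteq I$ and $\psi(s)\le Z$ on $\Sigma$. He starts with $I$ and $2W$. We show that he can halve $Z$ as long as

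$$Z>\eta^2,\qquad|\Sigma|>\eta^3,\qquad p|\Sigma|\le Z/(20M).\tag{11}$$

Let $w$ be the power of two in $(|\Sigma|/(2M),|\Sigma|/M]$. Consider the multiples $s$ of $w$ in $\Sigma$ at distance at least $w$ from its ends. For each of them, Bob finds a point $y_s\in X$ over $(s,\rho(s)+Z/M)$.

This point is regular unless $|\sigma|<h$. Indeed, the second condition follows from (4) and (11). For the third, $\psi$ has Lipschitz constant at most $8MZ/|\Sigma|$ at distance at least $w/2$ from the ends of $\Sigma$. Dilation by $r_0$ therefore changes the height above the graph of $\rho$ by at most $10M(r_0-1)Z=Z/(2M)$. The new height lies in $[0,W/3]$.

Bob accepts $s$ if $g(y_s)\le400Z/M$. By (4) and (10), every accepted $s$ has $\psi(s)\le400Z/M$. On the longer side of $s_0$ in $\Sigma$, there are two consecutive grid points at distances between $w$ and $3w$ from $s_0$. Convexity gives $\psi(s)\le6Z/M$ there, so $\bar\psi(y_s)\le8Z/M$. Both points are accepted.

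Let $a<b$ be the extreme accepted points, and let $\chi$ be the affine function agreeing with $\rho$ at $a$ and $b$. The interval $[a-2w,b+2w]$ contains $s_0$. Since $b-a\ge w$, we have $|\chi(s)-\rho(s_0)-p_0\sigma|\le2000Z/M$ on it. Hence

$$\Sigma':=\{s\in\Sigma\cap[a-2w,b+2w]\mid\rho(s)-\chi(s)\le2000Z/M\}$$

is an interval containing $s_0$ on which $\psi\le4000Z/M\le Z/2$.

After $O(N)$ steps, (11) fails. The advice tells Bob when this happens and which condition fails.

If one of the first two conditions fails, then $\psi(s)=O(\eta^2)$ on $\Sigma$. Bob takes for $\Gamma$ the points of $X$ over $\Sigma$ that lie at most $\eta^2$ above the chord of $\rho$ over $\Sigma$.

If only the third condition fails, the slope of this chord is within $2Z/|\Sigma|\le40Mp$ of $p_0$, and $|\log p|=O(N)$. Another $O(\log N)$ bits then specify $\hat p$ with $|\hat p-p_0|\le p/2$. By (4), the function $f(y):=m-\rho(s_0)-\hat p\sigma$ satisfies $f\ge\psi/2-ph\ge-2ph$ on $X$, while $f(x)=O(\eta^{38})$. Bob knows $f$ up to an additive constant and takes $\Gamma:=\{y\in X\mid f(y)\le\min_Xf+\eta^2\}$.

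In both cases we are done by (c). All operations are linear programs over $\mathcal K$ or $\mathcal K^*$. The grid points are dyadic with $O(N)$ bits, so encoding lengths do not accumulate. $\square$

*Proof of Theorem 2.* Three distinct extreme rays of $\mathcal K$, or of $\mathcal K^*$, are linearly independent. Their unit generators therefore have a $3\times3$ minor of absolute value at least $2^{-O(L)}$. For three points of a thin set, all such minors are $O(\eta)$. So for a suitable $N=O(L)$, a thin set contains at most two unit generators. Assign to each ray the generators lying in those members of its list in Lemma 2 that contain at most two. $\square$

We now turn Lemma 2 into a protocol that finds common coordinates for a nearly orthogonal pair. In either cone, write $u\lesssim u'$ if $Cu'-u$ lies in the cone for some $C=O(1)$. Write $u\asymp u'$ if this holds in both directions.

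A *frame* is a matrix $F=DT$, where $D$ is diagonal with integer powers of two on the diagonal, and $T$ is an integer upper triangular matrix with unit diagonal. Put $\|u\|_F:=\|F^{-1}u\|$ and $\|\lambda\|_F^*:=\|F^T\lambda\|$. Two frames are *equivalent* if their norms agree within a constant factor.

A frame is *round* if $F^{-1}\mathcal K$ and $F^T\mathcal K^*$ contain unit balls centred at integer points $w$ and $w^*$ of norm at most $C_0$, where $C_0$ is a large constant. With the lexicographically first such points, put $z_F:=Fw$ and $\zeta_F:=F^{-T}w^*$.

For a round frame, $\|\cdot\|_F$ agrees with $\langle\zeta_F,\cdot\rangle$ on $\mathcal K$ within a constant factor. It is therefore monotone up to a constant factor. Likewise, its unit ball agrees with $(z_F-\mathcal K)\cap(\mathcal K-z_F)$ within a constant factor. The dual statements hold as well. In particular, round frames $F,F'$ are equivalent if and only if $z_F\asymp z_{F'}$.

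**Lemma 3.**

(i) *For a rational Euclidean norm one can compute a frame with an equivalent norm.*

(ii) *For equivalent frames, $F^{-1}F'$ lies in a finite set depending only on the constant of equivalence.*

(iii) *For $z\in\operatorname{int}\mathcal K$ one can compute a round frame with $z_F\asymp z$, and likewise for $\mathcal K^*$.*

*Proof.* (i) Triangular factorization gives an equivalent norm $\|T_1D^{-1}\cdot\|$, where $T_1$ is upper triangular with unit diagonal. Integer column operations give $T_1=T_2T^{-1}$, where $T_2$ and its inverse are bounded. Take $F=DT$.

(ii) The diagonal of $F^{-1}F'$ is that of $D^{-1}D'$, which is thus bounded above and below. So $T^{-1}(D^{-1}D')T'$ has bounded entries with bounded denominators.

(iii) Apply (i) to an ellipsoid approximating $(z-\mathcal K)\cap(\mathcal K-z)$. In the resulting coordinates, $z$ is bounded and $\mathcal K$ contains a ball of constant radius about it. The polar of this symmetric body is $\operatorname{conv}(Q\cup-Q)$, where $Q:=\{\lambda\in\mathcal K^*\mid\langle\lambda,z\rangle=1\}$. Choose $\lambda_1,\dots,\lambda_5\in Q$ with maximal absolute determinant. Every point of $Q$ has coefficients in $[-1,1]$ in this basis, so $\sum_i\lambda_i+\operatorname{conv}(Q\cup-Q)\subseteq\mathcal K^*$. Scaling and rounding the two centres shows that $F$ is round. $\square$

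The following notions are relative to a round *base frame* $F$, in whose coordinates we apply Lemmas 1 and 2. An *$\eta$-key* is a round frame $A$ with $\eta z_F\lesssim z_A\lesssim z_F$. For $u\in\mathcal K$ of norm $O(1)$, let $\operatorname{key}_\eta(u)$ be the frame given by Lemma 3(iii) for $u+\eta z_F$. Dual keys and $\operatorname{key}^*_\eta$ are defined with $\zeta$ in place of $z$. An $\eta$-key $A$ and a dual $\eta$-key $B$ are *$\eta$-close* if $\langle\zeta_B,z_A\rangle=O(\eta)$.

**Lemma 4.** *Let $X\subseteq\mathcal K$ be a polytope of norm $O(1)$ containing $0$. One can compute $L^{O(1)}$ keys $A$, each with $z_A\asymp y+\eta z_F$ for some $y\in X$, such that the following holds. If $X$ is thin, they include $\operatorname{key}_\eta(u)$ for every $u\in O(1)\cdot X$.*

*Proof.* Consider the nonempty sections $X_j:=\{y\in X\mid\langle\zeta_F,y\rangle=2^{-j}\}$ with $j\le N$. In each, choose two points $y_1,y_2$ at the ends of the largest coordinate range. Form the points $(a_1y_1+a_2y_2)/2$ with $a_1,a_2\in\{0,1,1/2,\dots,2^{-N}\}$, and add the point $0$. By Lemma 3(ii), we can list all round frames equivalent to the keys of these points.

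Suppose that $X$ is thin. Points of norm $O(\eta)$ are represented by $0$. Any other $u$ has a multiple $u'\asymp u$ in some $X_j$. In this case $\zeta_F$ has norm bounded below on the plane near $X$, so $X_j$ is within $O(\eta)$ of a line. Hence $u'$ is within $O(\eta)$ of the segment $[y_1,y_2]$. Moving $u'$ to this segment and rounding its two coefficients down changes $u'+\eta z_F$ only up to $\asymp$. $\square$

**Lemma 5.** *For $\eta^{43}$-keys $A$ and dual $\eta^{43}$-keys $B$, there are computable lists $\mathcal M_\eta(B)$ of $\eta$-keys and $\mathcal M^*_\eta(A)$ of dual $\eta$-keys, each of length $L^{O(\log L)}$, such that every $\eta^{43}$-close pair satisfies*

$$\operatorname{key}_\eta(z_A)\in\mathcal M_\eta(B)\qquad\text{or}\qquad\operatorname{key}^*_\eta(\zeta_B)\in\mathcal M^*_\eta(A).$$

*Proof.* Include the round frames equivalent to the key of $0$. This covers the case that $z_A$ or $\zeta_B$ has norm at most $\eta$. Otherwise their normalizations have scalar product $O(\eta^{41})\le\eta^{40}$. Apply Lemma 2, and then Lemma 4 to each member of the lists. $\square$

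All protocols below are deterministic. Each player has an input and, unless failure is announced, an output. The inputs producing a given transcript form a *rectangle*, that is, a product set.

**Lemma 6.** *Let $N$ be a multiple of $8$, and put $\eta_1:=2^{-N}$, $\eta_2:=\eta_1^{43}$ and $\eta_3:=\eta_2^{43}$. Let Alice hold a base frame and an $\eta_3$-key $A$, and Bob a base frame and a dual $\eta_3$-key $B$. There is a protocol with $O(\log^2L)$ bits, whose messages and outputs are computable, with the following properties.*

(i) *If it succeeds, the outputs $H$ of Alice and $H'$ of Bob are round frames with $\|z_A\|_H\le2^{-N/8}$ and $\|\zeta_B\|^*_{H'}\le2^{-5N/8}$. Their norms are within a factor $2^{O(N)}$ of the respective base norms.*

(ii) *If the base frames agree and $A,B$ are $\eta_3$-close, then it succeeds and $H=H'$.*

*Proof.* Put $A_2:=\operatorname{key}_{\eta_2}(z_A)$ and $A_1:=\operatorname{key}_{\eta_1}(z_{A_2})$, and define $B_2,B_1$ dually. Encode frames as integers, and let

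$$\mathcal S(A_2,B_2):=\{A_1,B_1\}\cup\mathcal M_{\eta_1}(B_2)\cup\mathcal M^*_{\eta_1}(A_2).$$

Alice sends the least prime such that, for every $B'\in\mathcal M^*_{\eta_2}(A)$, the elements of $\mathcal S(A_2,B')$ have distinct residues. The relevant differences have $L^{O(\log L)}$ prime factors in total, so her prime has $O(\log^2L)$ bits. Bob acts symmetrically. They then exchange $A_1$ and $B_1$ modulo both primes.

If Bob finds a match in $\mathcal M_{\eta_1}(B_2)$, Alice outputs $2^{N/4}A_1$, and he outputs the same multiple of his first match. Otherwise, if Alice finds a match in $\mathcal M^*_{\eta_1}(A_2)$, Bob outputs $2^{-3N/4}B_1$, and she outputs the same multiple of her first match. They announce failure if there is no match, or if one of the two inequalities in (i) is violated. This gives (i).

In case (ii), each pair $A_i,B_i$ is $\eta_i$-close. By Lemma 5 at scale $\eta_2$, one of the primes separates the actual set $\mathcal S(A_2,B_2)$, so every match is correct. By Lemma 5 at scale $\eta_1$, there is a match. Finally,

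$$z_A\lesssim z_{A_1},\qquad\zeta_B\lesssim\eta_1\zeta_{A_1},\qquad z_A\lesssim\eta_1z_{B_1},\qquad\zeta_B\lesssim\zeta_{B_1}.$$

For either output, the two norms in (i) are thus $O(2^{-N/4})$ and $O(2^{-3N/4})$. Both checks pass. $\square$

From now on, $x$ and $\xi$ range over the primitive integer generators of the extreme rays. Fix a round frame $F_0$ with $O(L)$ bits and a power of two $\kappa_0=2^{O(L)}$ such that always $\|x\|_{F_0}\le1$ and $\|\xi\|^*_{F_0}\le\kappa_0$. Put $\kappa_k:=4^{-k}\kappa_0$ for $0\le k=O(L)$.

The protocol $\Pi_k$ starts with the base frame $F_0$ and with $\Theta:=\kappa_0$. In each round, let $N$ be the largest multiple of $8$ with $2^{4000N}\le\Theta/\kappa_k$. If $N<N_0$, the players output their base frames. Otherwise they apply Lemma 6 to $\operatorname{key}_{\eta_3}(x)$ and $\operatorname{key}^*_{\eta_3}(\xi/\Theta)$. Unless this fails, its outputs become the new base frames, and $\Theta$ is replaced by $2^{-N/2}\Theta$.

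By Lemma 6(i) and monotonicity, $x$ has norm at most $1$ and $\xi$ has norm at most $\Theta$ in the respective current frames. The number $\log(\Theta/\kappa_k)$ decreases geometrically. So there are $O(\log L)$ rounds and $O(\log^3L)$ bits of communication, and all frames have $O(L)$ bits.

If $\Pi_k$ succeeds with outputs $R$ and $R'$, we put $\alpha:=R^{-1}x$ and $\beta:=R'^T\xi$. Then

$$\|\alpha\|\le1,\qquad\|\beta\|\le C_1\kappa_k\tag{12}$$

for a constant $C_1$. Alice finally sends a grid point $\tilde\alpha$ with $\|\alpha-\tilde\alpha\|\le\gamma:=1/(20C_1)$. Bob replies *near* if $\langle\beta,\tilde\alpha\rangle\le2\kappa_{k+1}$, and *far* otherwise.

**Lemma 7.** *Every near rectangle of $\Pi_k$ can be partitioned into $2^{O(\log^3L)}$ rectangles, on each of which one of the following holds.*

(i) *A fixed computable predicate takes different values at $R$ and $R'$.*

(ii) *$\Pi_{k+1}$ succeeds with a fixed transcript, and its outputs are $\Phi(R)$ and $\Phi(R')$ for a fixed computable map $\Phi$.*

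*Proof.* For any frame $U$, put

$$X(U):=\{y\in\mathcal K\mid\|U^{-1}y-\tilde\alpha\|\le\gamma\},$$

$$X^*(U):=\{\lambda\in\mathcal K^*\mid\|U^T\lambda\|\le C_1\kappa_k,\ \langle U^T\lambda,\tilde\alpha\rangle\le2\kappa_{k+1}\}.$$

Scalar products between these two sets are at most $3\kappa_{k+1}$. Moreover, $x\in X(R)$ and $\xi\in X^*(R')$.

The players run $\Pi_{k+1}$ with some additional messages. Suppose that their current base frames are $\Phi(R)$ and $\Phi(R')$. Initially this holds with $\Phi\equiv F_0$.

Intersect $X(U)$ and $X^*(U)/\Theta$ with the respective unit balls of $\Phi(U)$, and take convex hulls with $0$. Scalar products are now at most $3\kappa_{k+1}/\Theta\le\eta_3^2$. So Lemma 1 selects a side that is thin at scale $\eta_3$. The players compare the selected sides for $U=R$ and $U=R'$. If these differ, we have (i).

Suppose that the primal side is selected for both; the other case is symmetric. Let $A_i(U)$ denote the keys given by Lemma 4, repeated so that their number is fixed. Alice sends an index $i$ with $A_i(R)=\operatorname{key}_{\eta_3}(x)$. By Lemma 4 and the bound on scalar products, $A_i(R')$ is $\eta_3$-close to Bob's key, relative to his base frame $\Phi(R')$.

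Now they run the round, obtaining a transcript $\pi$. Consider the following computable predicate of $U$: Alice's messages in $\pi$ are the ones she would send on the input $(\Phi(U),A_i(U))$. It is true at $R$. Bob announces whether it is true at $R'$. If it is not, we have (i).

If it is, then $\pi$ is also the transcript for the input $(\Phi(R'),A_i(R'))$ together with Bob's actual input. Lemma 6(ii) applies to this pair. Hence $\pi$ is successful, and Bob's output is the one Alice would produce from $(\Phi(R'),A_i(R'))$ and $\pi$. The new base frames are thus again values of one computable map at $R$ and $R'$.

Each round requires $O(\log L)$ additional bits. $\square$

Write $f\preceq g$ if $g-f$ has nonnegative rank at most $2^{O(\log^2S+\log^4L)}$. Up to the constant in the exponent, this relation is preserved by adding that many inequalities, by combining inequalities on that many disjoint rectangles, and by multiplying by a function $\succeq0$. Only boundedly many such multiplications will be nested.

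A bilinear function that is nonnegative on a product of boxes in $\mathbb R^5$ is $\succeq0$ there. To see this, write one argument as a convex combination of the vertices of its box. We denote the indicator of a statement by square brackets.

**Lemma 8.** *Let $\Delta(w,w')$ be the Hamming distance of bit strings of length $L^{O(1)}$.*

(i) *For $\delta>0$ with $1/\delta\le L^{O(1)}$, there is a function $e(w,w')$ with $0\preceq e\preceq1$, $1-e\preceq\Delta$ and $e\Delta\preceq\delta(1-e)$.*

(ii) *Every computable predicate $g$ satisfies $[g(w)\ne g(w')]\preceq6\Delta$.*

*Proof.* Consider strings $z,z'$ of length $2^d$, a number $\delta_0\le1/2$, and a prime $P\in[d/\delta_0,2d/\delta_0]$. For $r\in\mathbb F_P^d$, label a complete binary tree as follows. The leaves carry the bits of $z$. A node at height $j$ whose children carry $a$ and $b$ receives $a+r_jb$. Let $e$ be the proportion of $r$ for which $z$ and $z'$ give the same root label.

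For fixed $r$, a nonnegative function of boundedly many labels has nonnegative rank $P^{O(1)}$. Each inequality below therefore uses $P^{O(d)}$ products. Clearly $0\preceq e\preceq1$.

Let $n_i:=[z_i\ne z_i']$, and let $E_j$ indicate agreement at the ancestor of leaf $i$ at height $j$. Then $n_iE_0=0$ and

$$n_i(E_j-E_{j-1})\preceq n_iE_j(1-E_{j-1}).$$

Averaged over $r_j$, the right side is a function of $z_i$, $z'_i$ and the labels of the two children. It is at most $n_i/P$. Summing over $j$ and averaging over $r$ gives $n_ie\preceq\delta_0n_i$. Hence

$$n_i\preceq2(1-e),\qquad n_ie\preceq2\delta_0(1-e).\tag{13}$$

Let $e_j$ be the function $e$ for the strings in which all bits after position $j$ are replaced by zero. Comparing root labels for each fixed $r$ gives

$$e_{j-1}-e_j\preceq e_{j-1}n_j\preceq n_j.\tag{14}$$

For (i), let $z$ be $w$ padded with zeros, and take $\delta_0:=\min\{\delta,1\}/2^{d+1}$. Then sum (13) and (14) over the positions.

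For (ii), let $z$ list the $T$ values of the inputs and binary gates of the circuit in topological order, with the inputs first. Take $\delta_0:=1/(4T)$. If gate $j$ has predecessors $i$ and $i'$, then $n_j\preceq n_i+n_{i'}$. By (14), and by (13) for $e_{j-1}$,

$$1-e_j\preceq(1+1/T)(1-e_{j-1}).$$

The inputs contribute at most $\Delta$. Thus $1-e\preceq3\Delta$, and (13) for the output gate proves the claim. The number of products is $T^{O(\log T)}$, which is within our bound. $\square$

*Proof of Theorem 1.* By Section 2, it suffices to show that $\langle\xi,x\rangle\succeq0$. Choose $K=O(L)$ with $5C_1\kappa_K<1$. We construct functions $G_k$ with

$$\langle\xi,x\rangle\succeq G_0\succeq G_1\succeq\dots\succeq G_K\succeq G_{K+1}:=0.$$

(a) On a successful rectangle of $\Pi_k$, let $D_k:=\langle\beta,\alpha\rangle$. Let $\Delta_k$ be the Hamming distance between the codes of $R$ and $R'$. Let $e_k$ be the corresponding function from Lemma 8(i), with $\delta$ to be chosen in (d).

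Put $M_k:=D_k$ on near rectangles and $M_k:=\kappa_{k+1}$ on far ones. By (12) and the choice of $\gamma$,

$$-5C_1\kappa_k\preceq M_k\preceq\kappa_k,\qquad M_k\preceq D_k.$$

Define

$$G_k:=e_kM_k+(1-e_k)\kappa_k$$

where $\Pi_k$ succeeds, and $G_k:=\kappa_k$ where it fails. Then $G_k\preceq\kappa_k$ everywhere. On successful rectangles,

$$G_k\preceq D_k+(1-e_k)(\kappa_k-D_k)\preceq D_k+O(\kappa_k)\Delta_k.\tag{15}$$

For $k=0$ both outputs are $F_0$. So $D_0=\langle\xi,x\rangle$ and $\Delta_0=0$, which gives $G_0\preceq\langle\xi,x\rangle$.

(b) We claim that, on the successful rectangles of $\Pi_k$,

$$M_k-G_{k+1}\succeq-T\kappa_k\Delta_k,\tag{16}$$

where $T=L^{O(1)}$ does not depend on $\delta$. On far rectangles this follows from $G_{k+1}\preceq\kappa_{k+1}$.

On near rectangles with $k<K$, apply Lemma 7. In case (i), Lemma 8(ii) gives $1\preceq6\Delta_k$, and (16) follows from the bounds in (a).

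In case (ii), apply Lemma 8(ii) to each output bit of $\Phi$. This gives $\Delta_{k+1}\preceq L^{O(1)}\Delta_k$. In view of (15), it remains to compare $D_k$ with $D_{k+1}$.

Let $Q:=(RR^T)^{-1}$ and $\hat Q:=(\Phi(R)\Phi(R)^T)^{-1}$. Pass from $Q$ to $Q+\hat Q$ through the forms $Q+4^{-i}\hat Q$, and then to $\hat Q$ through the forms $4^{-i}Q+\hat Q$. In $O(L)$ steps, Lemma 3 gives frames

$$R=U_0,\ U_1,\ \dots,\ U_l=\Phi(R),\qquad U_{i+1}=U_iE_i.$$

The matrices $E_i$ lie in a fixed finite set and are computable from $R$. The same computation on $R'$ gives $U_i'$ and $E_i'$.

Every intermediate form is at most the sum of the two end forms, and at least one of them. By (12) for $k$ and $k+1$, the vectors $\alpha_i:=U_i^{-1}x$ and $\beta_i:=U_i'^T\xi$ therefore have norms $O(1)$ and $O(\kappa_k)$. Consequently,

$$\langle\beta_i,\alpha_i\rangle-\langle\beta_{i+1},\alpha_{i+1}\rangle=\langle\beta_i,(E_i-E_i')\alpha_{i+1}\rangle\succeq-O(\kappa_k)[E_i\ne E_i']\succeq-O(\kappa_k)\Delta_k,$$

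where the last step uses Lemma 8(ii). Summing over $i$ proves (16).

(c) Consider a near rectangle with $k=K$. Let $V(R)$ be the span of the integer vectors $u$ with $\|u\|_R\le1$. It is computable by integer programming in dimension five. We have $x\in V(R)$. Also, $\xi$ is orthogonal to $V(R')$, because its scalar products with the spanning vectors are integers of absolute value at most $5C_1\kappa_K<1$.

Compute an orthogonal basis $w_j(R)$ of $(R^{-1}V(R))^\perp$ with dyadic entries and Euclidean norms in $[1/2,1]$. Pad it with zero vectors to five members. Then $\langle w_j(R),\alpha\rangle=0$, and $\beta=\sum_jc_jw_j(R')$ with coefficients $|c_j|=O(\kappa_K)$ known to Bob. Thus

$$D_K=\sum_jc_j\,\langle w_j(R')-w_j(R),\alpha\rangle .$$

Expand the entries of the vectors $w_j+(1,\dots,1)^T$ in binary. Each of the $L^{O(1)}$ resulting terms vanishes unless the corresponding bits differ. By Lemma 8(ii), each term is $\succeq-O(\kappa_K)\Delta_K$. This proves (16) for $k=K$.

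(d) Take $\delta:=1/(2T)$. Where $\Pi_k$ fails, $G_k=\kappa_k\succeq G_{k+1}$. Where it succeeds, (16) and Lemma 8(i) give

$$\begin{aligned}G_k-G_{k+1}&=(1-e_k)(\kappa_k-G_{k+1})+e_k(M_k-G_{k+1})\\&\succeq\tfrac34\kappa_k(1-e_k)-T\kappa_k\,e_k\Delta_k\\&\succeq\tfrac14\kappa_k(1-e_k)\ \succeq\ 0.\end{aligned}$$

Adding these $O(L)$ inequalities shows that $\langle\xi,x\rangle$ has nonnegative rank at most $2^{O(\log^2S+\log^4L)}$. $\square$
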